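# High-Dimensional Instability and Iteration Lower Bounds for the Splitting Regularized Wasserstein Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the splitting regularized Wasserstein proximal algorithm (BRWP-splitting) with its joint softmax kernel, infinitely many particles, and a constant step size $h$. The target is the standard Gaussian in $\mathbb R^d$, and a fixed positive fraction of its potential is treated by the gradient step. For large $d$ and $K\log d/d\le h\le d^{-1/2}$, with $K$ a constant, we prove that the iteration is nonlinearly unstable. One smooth perturbation of the target, of vanishing size, reaches total variation distance $1-\exp(-c\,hd/\log d)$ in $O(\log d)$ steps. Another makes every Rényi divergence of order at least two permanently infinite. When the whole potential is in the gradient step and $0<h<1$, a small constant accuracy over a class of well-conditioned initial densities requires $\Omega(d/\log d)$ iterations in KL divergence and $\Omega(d^{2/3}/\log^{1/3}d)$ in total variation. The unadjusted Langevin algorithm needs $O(\sqrt d)$ iterations on the same class.

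## 1. Introduction

Many Bayesian computations require samples from a composite distribution
$$\rho^*(x)=\frac1Z\exp\big(-(f(x)+g(x))\big),\qquad x\in\mathbb R^d,$$
where $f$ is smooth and $g$ has an inexpensive proximal operator. Langevin algorithms for this task simulate Brownian motion, and their step sizes typically shrink with the dimension. For the standard Gaussian, the unadjusted Langevin algorithm (ULA) reaches a fixed accuracy with a step size of order $d^{-1/2}$ [13].

Noise-free algorithms replace Brownian motion with an estimate of the score function. The backward regularized Wasserstein proximal (BRWP) scheme [10] takes this estimate from the kernel formula of [8]. Han, Osher, and Li [6] introduced a split version for composite potentials, partly to avoid the dimension dependence caused by noise. With $g_h$ the Moreau envelope of $g$, its update is
$$x_i^{n+\frac12}=x_i^n-h\nabla f(x_i^n),\qquad x_i^{n+1}=x_i^{n+\frac12}+\frac12\Big(\operatorname{prox}_g^h(x_i^{n+\frac12})-\sum_j\operatorname{softmax}(U_{i,\cdot})_j\,x_j^{n+\frac12}\Big),\tag{1}$$
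where $U_{i,j}=-|x_i^{n+1/2}-x_j^{n+1/2}|^2/(4h)+g_h(x_j^{n+1/2})/2$.

For smooth potentials, [6, Lemma 3 and Theorem 5] states exponential convergence in Rényi divergence of order $q\ge2$, up to a bias $O(h^2d)$. It assumes a Lipschitz score and $h\lesssim d^{-2}$. The bias is small as soon as $h\ll d^{-1/2}$, and Gaussian initial data show no other obstruction. It is therefore natural to ask how far the restriction $h\lesssim d^{-2}$ can be relaxed.

In this work, we show that it cannot be relaxed to $K\log d/d$, even for a standard Gaussian target and infinitely many particles. We sketch the results below. They concern $f=a|x|^2/2$ and $g=(1-a)|x|^2/2$ with fixed $0<a\le1$, large $d$, and $K\log d/d\le h\le d^{-1/2}$.

- Some $\rho_0$ with $\|\log(\rho_0/\rho^*)\|_{C^2}=O(\sqrt h)$ is driven to total variation distance $1-\exp(-c\,hd/\log d)$ from $\rho^*$ in $O(\log d)$ steps (Theorem 6).
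- For each prescribed $N$ with $d^\delta\le N\le d/(K\log d)$, where $\delta>0$ is fixed, some polynomially small perturbation of $\rho^*$ gives $\mathrm D_{\rm KL}(\rho_N\|\rho^*)\ge cNh\sqrt d$. All later iterates have infinite Rényi divergence for $q\ge2$ (Theorem 7).

For $g=0$, these results give worst-case iteration lower bounds over all constant step sizes $0<h<1$ (Corollary 8). In KL divergence, the bound is nearly the square of the number of iterations that ULA needs.

The cause is a radial shift created by the splitting. The kernel has width $\sqrt{2h}$, but a particle at radius $r\approx\sqrt d$ receives its score from particles near radius $r-ah\sqrt d$. When $hd$ is large, the shift exceeds the width. A ripple in the density then exerts no restoring force on itself. It drives a new ripple further out, which drives another.

Earlier analyses of BRWP and its variants treat Gaussian iterates [10, 11, 12] or assume uniform regularity of the iterates [5], so they do not meet this instability. For $g=0$, scheme (1) is a time splitting of the diffusion velocity method [4]. The closest negative results that we know are those of Xu and Li [14], who show that forward Euler steps with the unsmoothed score can lose regularity and fail. Here the score is smoothed, and the failure is tied to the size of $hd$. It also differs from the variance collapse of Stein variational gradient descent [1], which is a finite-particle effect. The mechanism is a convective instability in the sense of [7], and the passage from linear to nonlinear growth in Theorem 6 follows the bootstrap of Guo and Strauss [15].

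The paper is organized as follows. Section 2 reduces the iteration to a radial problem. Section 3 presents the instability theorems, and Section 4 derives the iteration lower bounds. Section 5 discusses their scope. The proofs are in the appendices.

## 2. The Splitting Scheme for a Gaussian Target

### 2.1. Mean-field iteration

Fix $0<a\le1$ and let
$$f(x)=\tfrac a2|x|^2,\qquad g(x)=\tfrac{1-a}2|x|^2,\qquad \rho^*=\gamma:=\mathcal N(0,I_d).$$
As in the analysis of [6], we replace the empirical measure in (1) by the law $\rho_{n+1/2}$ of $x^{n+1/2}$. The softmax average at a point $y$ becomes
$$\frac{\int z\,e^{-|y-z|^2/(4h)+g_h(z)/2}\,d\rho_{n+1/2}(z)}{\int e^{-|y-z|^2/(4h)+g_h(z)/2}\,d\rho_{n+1/2}(z)}.$$
The weight factorizes over coordinates. Hence, if $\rho_0$ is a product over blocks of coordinates, the blocks evolve independently under the same scheme.

We write $\phi_\sigma$ for the centered Gaussian density with covariance $\sigma^2I$. The Rényi divergence is $\mathrm D_q(\rho\|\rho^*)=\frac1{q-1}\log\int(\rho/\rho^*)^q\,d\rho^*$. The norm $\|\cdot\|_{C^\nu}$ is the supremum of all derivatives of order at most $\nu$ along unit vectors.

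### 2.2. Normal form

We first rescale so that the orbit of $\gamma$ is at rest.

**Lemma 1.** *For small $h$, there are sequences, independent of $d$ and $\rho_0$, that satisfy uniformly in $n$*
$$v_n=1+O(h),\quad \kappa_n=1-(1+a)h+O(h^2),\quad \sigma_n^2=2h+O(h^2),\quad \eta_n=h+O(h^2),$$
*with $v_0=1$, such that $y^n=x^n/\sqrt{v_n}$ and its law $\mu_n$ obey*
$$y^{n+1}=y^n-\eta_n\nabla\log F_n(y^n),\qquad F_n(y)=\int\frac{\phi_{\sigma_n}(z-\kappa_ny)}{\gamma(z)}\,d\mu_n(z).\tag{2}$$

If $\mu_n=\gamma$, then $F_n\equiv1$. We omit the index $n$ from $\kappa,\sigma,\eta$ and from the kernel below, since all estimates are uniform in it.

Now let $\rho_0$ be radial. We label particles by $x\in[0,\infty)$, distributed with the density $p$ of $|Z|$ for $Z\sim\gamma$. Let $X_n(x)=x+\xi_n(x)$ be the radius of $y^n$, and identify $\mu_n$ with the law of this radius. Then (2) reads
$$X_{n+1}=|T_n(X_n)|,\quad T_n(r)=r+u_n(r),\quad u_n=-\eta\frac{F_n'}{F_n},\quad F_n(r)=\int_0^\infty k(r,X_n(x))\,p(x)\,dx.$$
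Averaging over the sphere gives
$$\log k(r,s)=-\frac{(s-\kappa r)^2}{2\sigma^2}+\frac{s^2}2+B\Big(\frac{\kappa rs}{\sigma^2}\Big)-d\log\sigma,\qquad B(t)=\log\mathbb E\,e^{t(\Theta_1-1)},\tag{3}$$
where $\Theta$ is uniform on the unit sphere. The function $k(r,\cdot)p$ is the probability density of $|\kappa re_1+\sigma Z|$. We set $\xi_n=u_n=0$ on the negative axis.

### 2.3. The radial kernel

From now on we assume
$$K\frac{\log d}{d}\le h\le d^{-1/2},\tag{H}$$
and we define
$$R=\sqrt d,\qquad \ell=\sqrt{2h},\qquad S=ah\sqrt d,\qquad W=S/M.$$
The numbers $M\ge4$, $\Lambda\ge4$, and $P\ge5$ are fixed in each application. In the lemmas, the constants $c,C$ depend only on $a,M,\Lambda$. The constant $K$ is then taken large, depending also on $P$, and $d$ is taken large last.

Under (H), we have $S\le1$ and $d^{-1/2}\le\ell\le2d^{-1/4}$. Also $W^2/\ell^2=a^2hd/(2M^2)\ge cK\log d$. Any quantity bounded by $d^Ce^{-chd}$ is therefore at most $d^{-P-2}$, and we call it *negligible*.

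**Lemma 2.** *Write $z=s-r+S$ and $\mathcal E=h(1+|r-R|+|s-R|)$.*

*(i) For $r,s\ge R/2$,*
$$\ell^2\partial_s\log k=-z+O(\mathcal E),\qquad \ell^2\partial_r\log k=z+O(\mathcal E),$$
$$\partial_r\partial_s\log k=\ell^{-2}+O(1),\qquad \partial_r^2\log k=-\ell^{-2}+O(1),\qquad \partial_r^2\partial_s\log k=O(1).$$

*(ii) For $|r-R|\le\Lambda$ and $s\ge R/2$, we have $c\le p(r-S)\le C$ and*
$$k(r,s)p(s)=\phi_\ell(z)\,e^{O(\ell+|z|+z^2)},\qquad p(s)=p(r-S)\,e^{O(|z|+z^2)}.$$
*In particular, $|\partial_r^ik|\le C\ell^{-1-i}e^{-z^2/(4\ell^2)}$ for $i\le2$.*

*(iii) If $\min(r,s)\le0.6R$ and $\max(r,s)\ge0.9R$, then $k\le\exp(-c\max(r,s)^2/h)$.*

*(iv) For all $r,s\ge0$, we have $\partial_r\partial_s\log k\ge0$ and $\partial_r^2\log k\ge-\kappa^2/\sigma^2$. The first derivatives of $\log k$ are $O((r+s)/h)$, and its second derivatives are $O((1+r+s)^2/h^2)$.*

Thus, near the radius $R$, the kernel is a one-dimensional Gaussian of width $\ell$ centered at $r-S$. The linearized velocity is described by the operator
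$$\mathcal A\psi(r)=\tfrac12\,\mathbb E\big[(Z_1^2-1)\,\psi(r-S+\ell Z_1)\big],\qquad \mathcal A\,e^{i\zeta r/\ell}=-\tfrac12\zeta^2e^{-\zeta^2/2}\,e^{i\zeta(r-S)/\ell}.\tag{4}$$
Since $\frac12\mathbb E|Z_1^2-1|=2\phi_1(1)<\frac12$, we have $\|\mathcal A\psi\|_\infty\le\frac12\|\psi\|_\infty$. We also have $\|(\mathcal A\psi)'\|_\infty\le C\|\psi\|_\infty/\ell$.

## 3. Instability Analysis

### 3.1. Outward propagation

The nonlinear dynamics at large radii may be very irregular. The next three lemmas show that it has a negligible effect on smaller radii. The first says that a small amount of mass shields everything inside it.

**Lemma 3.** *Suppose $|s_0-R|\le\Lambda$ and $\mu_n([s_0-\ell,s_0+\ell])\ge1/d$. Then for all $r\ge s_0+S$,*
$$T_n(r)\ge s_0+S-W+\tfrac14(r-s_0-S).$$

The second says that an unperturbed interior stays at rest, whatever happens outside.

**Lemma 4.** *Suppose $X_0$ is increasing and $X_0(x)=x$ for $x\le R$. For $0\le n\le d/(K\log d)$,*
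$$|u_n|\le d^{-P-2}\ \text{ on }[0,R+S-W],\qquad T_n\ge R+S-2W\ \text{ on }[R+S-W,\infty),$$
*and $|\xi_n|\le d^{-P-1}$ on $[0,R]$.*

The third says that control of the particles up to one radius determines the velocity almost a distance $S$ further out.

**Lemma 5.** *In the setting of Lemma 4, let $\bar x\in[R,R+\Lambda-1]$ and $\bar r=\bar x+S-W$. Let $0\le\varrho\le\alpha\le c$, and let $\psi$ be a function on $\mathbb R$ with $\|\psi\|_\infty\le\alpha$. Suppose*
$$|\xi_n/\ell-\psi|\le\varrho\ \text{ on }(-\infty,\bar x],\qquad X_n\ge\bar x-\ell\ \text{ on }(\bar x,\infty).$$
*Then, with $\Delta=C\alpha(\ell+\alpha)+d^{-P}$,*
$$|u_n/\ell-\mathcal A\psi|\le\varrho/2+\Delta\ \text{ on }(-\infty,\bar r],\qquad |u_n'-\ell(\mathcal A\psi)'|\le C\varrho+\Delta\ \text{ on }[R,\bar r],$$
*and $T_n\ge\bar r-W$ on $[\bar r,\infty)$.*

### 3.2. Instability in total variation

By (4), a wave with $\zeta\approx\sqrt2$ and $\zeta S/\ell\in\pi+2\pi\mathbb Z$ is multiplied by nearly $1+1/e$ at each linearized step. This growth persists until the amplitude is of order one.

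**Theorem 6.** *Fix $a\in(0,1]$. There are $K,c,C>0$ such that the following holds for all large $d$ and all $h$ satisfying (H). There are a smooth density $\rho_0$ and an integer $N\le C\log d$ with*
$$\|\log(\rho_0/\rho^*)\|_{C^2}\le C\sqrt h,\qquad \mathrm{TV}(\rho_N,\rho^*)\ge1-\exp\Big(-c\,\frac{hd}{\log d}\Big).$$

If $\log d/d\ll h\ll d^{-1/2}$, the iterates started at $\rho^*$ itself stay within $o(1)$ of $\rho^*$ forever. Those started at $\rho_0$ become asymptotically singular with respect to it.

### 3.3. Instability in KL and Rényi divergences

Theorem 6 does not exclude a later recovery. For a complexity bound, we need failure at a prescribed iteration.

**Theorem 7.** *Fix $a\in(0,1]$, $\delta\in(0,1)$, and an integer $\nu\ge2$. There are $K,c>0$ such that the following holds for all large $d$, all $h$ satisfying (H), and all integers $N$ with $d^\delta\le N\le d/(K\log d)$. There is a smooth radial density $\rho_0$ with $\|\log(\rho_0/\rho^*)\|_{C^\nu}\le d^{-\nu}$ such that:*

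1. *Some set $E$ satisfies $\rho_N(E)\ge ch\sqrt d$ and $\rho^*(E)\le e^{-cN}$, and*
$$\mathrm D_{\rm KL}(\rho_N\|\rho^*)\ge cNh\sqrt d.$$
2. *For every $n>N$ and every $q\ge2$, we have $\mathrm D_q(\rho_n\|\rho^*)=\infty$.*

**Sketch of the proof.** A ripple of relative size $\varepsilon$ near $R$ barely moves. It creates a ripple of size about $\varepsilon n$ near $R+S$, then one of size about $\varepsilon n^2$ near $R+2S$, and so on. We choose $\varepsilon$ so that the $J$-th ripple has small constant size at time $N$. Its velocity field compresses the next layer onto exponentially thin shells. The gaps between these shells make the radial map fold, and no later step can remove the resulting singularity.

We remark that the initial scores in both theorems are $(1+o(1))$-Lipschitz, and the exact Fokker–Planck flow keeps them uniformly Lipschitz. Part 2 also holds, with the same proof, for the regularized target $\propto e^{-f-g_h}$. Hence the estimate of [6, Theorem 5] cannot be extended to any step size in the range (H).

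## 4. Lower Bounds on the Number of Iterations

Let $\mathcal C$ be the class of smooth densities with
$$\tfrac12I\preceq-\nabla^2\log\rho_0\preceq2I,\qquad \mathrm D_{\rm KL}(\rho_0\|\rho^*)\le1.$$

**Corollary 8.** *Let $f=|x|^2/2$ and $g=0$. There is $c>0$ such that the following holds for all large $d$, all $0<h<1$, and all $n$.*

1. *If $\mathrm D_{\rm KL}(\rho_n\|\rho^*)\le1/200$ for every $\rho_0\in\mathcal C$, then $n\ge cd/\log d$.*
2. *If $\mathrm{TV}(\rho_n,\rho^*)\le1/20$ for every $\rho_0\in\mathcal C$, then $n\ge cd^{2/3}/\log^{1/3}d$.*

*ULA attains both accuracies on all of $\mathcal C$ in $O(\sqrt d)$ iterations.*

**Remark (the role of the splitting).** Take $a=0$, so that the whole potential is in the proximal step. Formula (5) below shows that the scheme has a stationary Gaussian, at which $\kappa=1/(1+h)$, $\sigma^2=1-\kappa^2$, and $\eta=(1-\kappa^2)/(2\kappa)$. The kernel in (2) is then the Mehler kernel. The linearized update multiplies Hermite polynomials of degree $j$ by $1-\eta j\kappa^j\in[0,1]$. It is thus nonexpansive on $L^2(\gamma)$ for every $h$ and $d$.

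## 5. Discussions

We have shown that BRWP-splitting has a stability restriction that Gaussian iterates do not reveal. For a standard Gaussian target and $g=0$, it makes the worst-case dependence on the dimension worse than that of ULA.

We do not prove convergence for $h\ll1/d$, so the lower bounds are not matched by upper bounds. The model operator (4) does indicate that $1/d$ is the scale of this mechanism. The multiplier of $I+\mathcal A$ has modulus at most one when $|\zeta|S/\ell\le\pi/3$. Elsewhere its modulus is at most $1+e^{-c/(hd)}$, which is extremely close to one when $h\ll1/(d\log d)$. Variable step sizes and the separable kernel of [6, Proposition 2] are not covered.

The bounds in total variation and KL divergence extend qualitatively to the Lasso prior and to finitely many particles. For $g=\lambda\|x\|_1$, the update map depends continuously, locally uniformly in space, on $\lambda\ge0$ and on the current law in the weak topology. Both divergences are weakly lower semicontinuous. Hence, for $a=1$, these bounds hold with a smaller $c$ for the law of one particle, provided that $\lambda$ is small enough and there are enough independently initialized particles. This argument does not quantify how those two thresholds depend on $d$ and $h$.

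## Appendix A. Derivation in Section 2

**Proof of Lemma 1.** Put $b=1-a$, so that $\operatorname{prox}_g^h(x)=x/(1+bh)$ and $g_h(x)=b|x|^2/(2(1+bh))$. Given $v_n$, define
$$\bar v=(1-ah)^2v_n,\qquad \sigma^{-2}=1+\frac{\bar v}{2h(1+bh)},\qquad \kappa=(1+bh)(1-\sigma^2),$$
$$\bar c=1+\frac12\Big(\frac1{1+bh}-\kappa\Big),\qquad \eta=\frac{\sigma^2}{2\kappa\bar c},\qquad v_{n+1}=\bar c^{\,2}\bar v.\tag{5}$$
Then $x^{n+1/2}=\sqrt{\bar v}\,y^n$. In the variables scaled by $\sqrt{\bar v}$, the softmax weight is proportional, as a function of $z$, to $\phi_\sigma(z-\kappa y)/\gamma(z)$. Its mean is therefore $\kappa y+(\sigma^2/\kappa)\nabla\log F_n(y)$. Substitution in (1) gives (2).

For $v_n\in[\frac12,2]$, expansion of (5) gives $v_{n+1}=v_n+2h(1-v_n)+O(h^2)$. Induction yields $v_n=1+O(h)$, and the other estimates follow from (5). ∎

**Proof of Lemma 2.** Under the law tilted by $e^{t\Theta_1}$, the variable $Y=1-\Theta_1$ has density proportional to $(y(2-y))^{(d-3)/2}e^{-ty}$ on $(0,2)$. We have $B'=-\mathbb EY$, $B''=\operatorname{Var}Y$, and $B'''=-\mathbb E(Y-\mathbb EY)^3$.

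The variable $Y$ is stochastically dominated by a Gamma variable of shape $(d-1)/2$ and rate $t$. Hence $\mathbb EY\le d/t$ and $\mathbb EY^2\le d^2/t^2$. Integration by parts against $y(2-y)$ gives $2t\,\mathbb EY=(d-1)(1-\mathbb EY)+t\,\mathbb EY^2$, so
$$tB'=-\tfrac{d-1}2+O(d^2/t).$$

The Brascamp–Lieb inequality [3] bounds the variance under a density $e^{-V}$ with $V''>0$ by $\mathbb E[1/V'']$. Here it gives $\operatorname{Var}Y\le2\,\mathbb EY^2/(d-3)$. For a log-concave law, the third absolute central moment is at most $C\operatorname{Var}^{3/2}$ [9]. Thus
$$t^2B''\le Cd,\qquad t^3|B'''|\le Cd^{3/2}.$$

For (i), put $t=\kappa rs/\sigma^2\ge cd/h$. Then $tB'=-\frac d2(1+O(h))$, and $d/s=R+O(|s-R|)$. Since $h^2R\le h$, (3) gives
$$\sigma^2\partial_s\log k=-(s-\kappa r)+\sigma^2s+\frac{\sigma^2tB'}s=-(s-r)-(1+a)hR+2hR-hR+O(\mathcal E),$$
$$\sigma^2\partial_r\log k=\kappa(s-\kappa r)+\frac{\sigma^2tB'}r=(s-r)+(1+a)hR-hR+O(\mathcal E).$$
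These are the first two estimates. The contributions of $B$ to the other three derivatives are $(tB'+t^2B'')/(rs)$, $t^2B''/r^2$, and $(2t^2B''+t^3B''')/(r^2s)$. All are $O(1)$.

For (iii), use $B\le0$ and $|s-\kappa r|\ge\max(r,s)/4$ in (3), together with $\log(1/\sigma)=o(1/h)$.

For (iv), use $-1\le B'\le0$, $0\le B''\le1$, and $\partial_r\partial_s\log k=\kappa\sigma^{-2}(1+B'+tB'')$.

For (ii), we have $p'/p=(d-1)/s-s=O(1+|s-R|)$ on $s\ge R/2$, and $p(R)$ is of order one by Stirling's formula. This gives the claims on $p$. By (i), $\partial_s\log(kp)=-z/\ell^2+O(1+|z|)$. Integrate from $s=r-S$, and determine the constant from $\int kp\,ds=1$. The region $s<R/2$ contributes at most $e^{-cd/h}$ to this integral by (iii). The derivative bounds follow from (i). ∎

## Appendix B. Postponed Proofs in Section 3

Write $\Pi_r(ds)=k(r,s)\mu_n(ds)/F_n(r)$, so that $u_n(r)=-\eta\int\partial_r\log k\,d\Pi_r$.

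**Proof of Lemma 3.** Put $D=r-S-s_0\ge0$ and $z_*=\frac98D+W$. Let $s$ satisfy $z\ge z_*$, and let $|s'-s_0|\le\ell$. Then $|s'-r+S|\le D+\ell\le0.9z$. Integration of Lemma 2(i) gives
$$\ell^2\log\frac{k(r,s)}{k(r,s')}\le-\frac{z^2}2+\frac{(0.9z)^2}2+Ch(1+z)z\le-\frac{z^2}{20}.$$
Hence $\Pi_r(ds)\le d\,e^{-z^2/(20\ell^2)}\mu_n(ds)$ on $\{z\ge z_*\}$. On this set $\ell^2\partial_r\log k\le2z$, so its contribution to $\int\ell^2\partial_r\log k\,d\Pi_r$ is at most $W/4$.

On the complement, $\ell^2\partial_r\log k\le1.01z_*$, because $\partial_r\log k$ increases in $s$. Since $\eta/\ell^2=\frac12+O(h)$, we obtain $-u_n(r)\le\frac34D+W$. ∎

**Proof of Lemma 4.** Put $R_1=R+S-W$, $\theta=a/(12M)$, and $w(r)=\exp(\theta(r^2-R_1^2))$. We need two estimates for $r\le R_1$.

First, the Gaussian moment generating function gives
$$\int w(s)k(r,s)p(s)\,ds=w(r)\exp\Big(\theta h\big[2d-(2+2a-4\theta)r^2\big]+O(h^2d)\Big).$$
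If $r^2\ge(1-a/4)d$, the bracket is at most $-ad/2$. Otherwise the right side is at most $e^{-c_1d}$. Therefore
$$\int w\,kp\,ds\le e^{-chd}\,w(r)+e^{-c_1d}.\tag{6}$$

Second, with $\beta=e^{-c_2hd}$ for a small $c_2>0$,
$$\sup_{s\ge R-\ell}(1+s)\,k(r,s)\le\beta^2w(r).\tag{7}$$
At $r=R_1$, this follows from Lemma 2(ii), because $z\ge W-\ell$. For $R/2\le r\le R_1$, Lemma 2(i) gives $\partial_r\log k\ge W/(2\ell^2)=3\theta R$, whereas $(\log w)'\le3\theta R$. So (7) propagates down to $R/2$. For $r\le R/2$, use Lemma 2(iii).

We now prove by induction that
$$|u_n(r)|\le\beta w(r)+\beta_n\ \text{ on }[0,R_1],\qquad \beta_n=d^{C_1(n+1)}e^{-c_1d},\tag{8}$$
together with the asserted bound on $T_n$. For large $K$ and $n\le d/(K\log d)$, we have $\beta_n\le e^{-c_1d/2}$, so the right side of (8) is negligible.

Assume both statements at all earlier steps. Summing them gives, for $x\le R$,
$$|\xi_n(x)|\le d\,(2\beta w(x)+\beta_{n-1})\le d^{-P-1}.$$
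A particle with label $x>R$ moves negligibly while it is in $[0,R_1]$, and it lands above $R$ when it starts beyond $R_1$. Hence $X_n(x)\ge R-\ell$. Lemma 3 with $s_0=R-W$ now gives the bound on $T_n$.

Since $\int kp\,ds=1$, we have
$$F_n(r)-1=\int\big[k(r,X_n(x))-k(r,x)\big]p(x)\,dx.\tag{9}$$
By Lemma 2(iv), a displacement of at most $d^{-6}$ changes $k$ by at most a factor of two in the region $r,s\le2R$. The mean value theorem and Lemma 2(iv) then give
$$|F_n(r)-1|+|F_n'(r)|\le d^{C_0}\Big(\int_0^R|\xi_n|\,k(r,x)p(x)\,dx+\sup_{s\ge R-\ell}(1+s)k(r,s)\Big).$$
By (6) and (7), the right side is at most
$$d^{C_0+2}\big(\beta e^{-chd}w(r)+\beta^2w(r)+\beta_{n-1}\big).$$
This proves (8) with $C_1=C_0+3$ and $K$ large. ∎

**Proof of Lemma 5.** The bound on $T_n$ is Lemma 3 with $s_0=\bar x-W$. For $r\le R$, Lemma 4 shows that $u_n$ is negligible and that $|\psi|\le\varrho+d^{-P-1/2}$ on $(-\infty,R]$. The kernel of $\mathcal A$ has negligible mass beyond $R$, so the first estimate holds there.

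Let $r\in[R,\bar r]$, and differentiate (9) $i\le2$ times. For a label $x>\bar x$, both $x$ and $X_n(x)$ have $z\ge W-\ell$. These labels contribute negligibly by Lemma 2(ii). So do the labels $x\le0.55R$, by Lemma 2(iii) and (iv).

For the other labels, $|\xi_n|\le2\alpha\ell$. Write $z=x-r+S$. Lemma 2(i) and (ii) give, for $0\le t\le1$,
$$p(x)\,\partial_s\partial_r^ik(r,x+t\xi_n(x))=(-1)^i\phi_\ell^{(i+1)}(z)+O\big((\ell+\alpha)\,\ell^{-2-i}e^{-z^2/(5\ell^2)}\big).$$
Multiply by $\xi_n(x)$ and integrate in $t$ and $x$. Up to negligible terms,
$$\ell^i(F_n-1)^{(i)}(r)=(-\ell)^i\int_{-\infty}^{\bar x}\xi_n(x)\,\phi_\ell^{(i+1)}(x-r+S)\,dx+O\big(\alpha(\ell+\alpha)\big).$$
In particular, these three quantities are $O(\alpha)$ up to negligible terms.

Now use $u_n=-\frac12\ell^2(1+O(h))F_n'/F_n$ and the fact that $\frac12\ell^2\phi_\ell''$ is the kernel of $\mathcal A$. Replacing $\xi_n$ by $\ell\psi$ costs at most $\varrho/2$ in $u_n/\ell$ and $C\varrho$ in $u_n'$. Extending the integral beyond $\bar x$ has negligible cost. ∎

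**Initial data.** Fix $\chi\in C_c^\infty((0,\frac12))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac18,\frac38]$. In both theorems we take $\xi_0=\varepsilon\ell\varphi$, where $\varepsilon\to0$, the function $\varphi$ is supported in $[R,R+1]$, and $|\varphi^{(i)}|\le C_i\ell^{-i}$. Then $X_0$ is increasing, and the value of $\log(\rho_0/\rho^*)$ at radius $X_0(x)$ is
$$\log p(x)-\log p(X_0(x))-\log X_0'(x).$$
The derivatives of $\log p$ are bounded on $[R,R+1]$. Hence
$$\|\log(\rho_0/\rho^*)\|_{C^i}\le C_i\,\varepsilon\,\ell^{-i}.\tag{10}$$
Below we use $\xi_{n+1}=\xi_n+u_n(X_n)$. This can fail only near the origin, where the error is negligible by Lemma 4.

**Proof of Theorem 6.**

*Step 1: linear growth.* In Steps 1–3, assume also that $h\le d^{-2/3}$. Take $M=\Lambda=4$ and $P=5$. Choose $\omega$ with $\omega S/\ell\in\pi+2\pi\mathbb Z$ and $|\omega-\sqrt2|\le\pi\ell/S$. Set
$$\varphi(x)=\chi(x-R)\sin(\omega(x-R)/\ell),\qquad \varepsilon=\ell^3,\qquad \psi_n=(I+\mathcal A)^n\varphi,\qquad G=1+1/e.$$
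For a small constant $\tau$, let $N$ be the largest integer with $\varepsilon G^N\le\tau$. Then $N\le C\log d$ and $NS\to0$.

By (4), the multiplier of $I+\mathcal A$ has modulus at most $G$ and is $CS/\ell$-Lipschitz in $\zeta$. At $\zeta=\pm\omega$, it equals a real number $G_0\ge G-C\ell^2/S^2\ge G-C/\log d$. Fourier inversion gives, for $n\le N$,
$$\|\psi_n-G_0^n\varphi\|_\infty\le CnSG^n=o(G^n),\qquad G_0^N\ge cG^N,\tag{11}$$
with $c$ independent of $\tau$.

*Step 2: nonlinear error.* Let $\bar x=R+2$ and $\varrho_n=\sup_{x\le\bar x}|\xi_n/\ell-\varepsilon\psi_n|$. We show by induction that, for $n\le N$, we have $\varrho_n\le\varepsilon G^n$ and the labels beyond $\bar x$ lie above $\bar x-\ell$.

Given this up to step $n$, apply Lemma 5 with $\psi=\varepsilon\psi_n$ and $\alpha=2\varepsilon G^n$. Velocities on $[0,\bar r]$ are at most $C\varepsilon G^n\ell$, and their sum over the steps is at most $C\tau\ell\le\ell$. Points beyond $\bar r$ land above $\bar x$. This preserves the statement about the outer labels.

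Evaluating $\varepsilon\mathcal A\psi_n$ at $X_n(x)$ instead of $x$ costs $C\varepsilon^2G^{2n}$. Therefore
$$\varrho_{n+1}\le\tfrac32\varrho_n+C(\ell\varepsilon G^n+\varepsilon^2G^{2n}),\qquad \varrho_0=0.$$
We have $G<\frac32<G^{1.3}$ and $G^n\le\ell^{-3}$. Summation gives
$$\varrho_n\le C\big(\ell\varepsilon(3/2)^n+\varepsilon^2G^{2n}\big)\le C\varepsilon G^n(\ell^{0.1}+\tau),\tag{12}$$
which closes the induction for small $\tau$.

*Step 3: a test function.* Let $\Psi(x)=\chi(x-R)\cos(\omega(x-R)/\ell)$. Then $\Psi'=-\omega\varphi/\ell+O(1)$ and $|\Psi''|\le C\ell^{-2}$. The outer labels avoid the support of $\Psi$. By (11), (12), and Taylor's formula,
$$\int\Psi\,d\mu_N-\int\Psi p\,dx=-\omega\varepsilon G_0^N\int\varphi^2p\,dx+O(\tau^2)+o(1)\le-c\tau$$
for a small fixed $\tau$. Also $\mathrm{TV}(\mathcal N(0,v_NI),\gamma)=O(h\sqrt d)=o(1)$. Hence a function with values in $[-1,1]$ has expectations under $\rho_N$ and $\rho^*$ that differ by a constant $c_0>0$.

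*Step 4: products.* Let $K_0$ be the constant required in Steps 1–3. For general $h$ in (H), with $K\ge2K_0$, put $d'=\lceil K_0h^{-1}\log d\rceil$. Steps 1–3 apply in dimension $d'$. Use their initial density on each of $m=\lfloor d/d'\rfloor$ disjoint blocks, and a standard Gaussian on the remaining coordinates.

The blocks stay independent, so Hoeffding's inequality gives $\mathrm{TV}(\rho_N,\rho^*)\ge1-2e^{-c_0^2m/8}$. Here $m\ge c\,hd/\log d$, and enlarging $K$ absorbs the factor two. Finally, $m\le hd\le1/h$. By (10), the $C^2$ norm of $\log(\rho_0/\rho^*)$ is at most $C\max(m\ell^3,\sqrt m\,\ell^2,\ell)\le C\sqrt h$. ∎

**Proof of Theorem 7.** Fix an even integer $J\ge6$ with $\delta J>2\nu$. Take $M=4(J+2)$, $\Lambda=J+4$, and $P=J+2$. For a small constant $\tau$, put
$$\varphi_0(x)=\chi\Big(\frac{x-R}S\Big)\sin\frac{x-R}{2\ell},\qquad \varphi_j=\mathcal A^j\varphi_0,\qquad \varepsilon=\tau N^{-J},\qquad \xi_0=\varepsilon\ell\varphi_0.$$
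The bound on the initial density follows from (10). Also $d^{-P}\le\varepsilon\ell$. Define
$$\bar x_j=R+(j+1)(S-2W),\qquad \varrho_{j,n}=\varepsilon(n+1)^j\big((n+1)^{-1/2}+\ell+\tau\big).$$
Note that $\bar x_j\ge R+(j+\frac12)S$ for $j\le J+1$. In Step 1, the constants do not depend on $\tau$.

*Step 1: the cascade.* We claim that, for $0\le j\le J$ and $n\le N$,
$$\Big|\xi_n/\ell-\varepsilon\tbinom nj\varphi_j\Big|\le C\varrho_{j,n}\ \text{ on }(-\infty,\bar x_j],\qquad X_n\ge\bar x_j-\ell\ \text{ on }(\bar x_j,\infty).\tag{13}$$
For $j=0$, this follows from Lemma 4.

Given (13) for $j$, apply Lemma 5 with $\alpha=C\varepsilon(n+1)^j\le C\tau$. With $\bar r_j=\bar x_j+S-W$, it gives
$$\Big|u_n/\ell-\varepsilon\tbinom nj\varphi_{j+1}\Big|\le C\varrho_{j,n}\ \text{ on }(-\infty,\bar r_j],\qquad \Big|u_n'-\varepsilon\tbinom nj\ell\varphi_{j+1}'\Big|\le C\varrho_{j,n}\ \text{ on }[R,\bar r_j],\tag{14}$$
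and $T_n\ge\bar x_{j+1}$ beyond $\bar r_j$.

Suppose $j<J$. The total distance that a particle travels in steps starting in $[0,\bar r_j]$ is at most $C\varepsilon N^{j+1}\ell\le C\tau\ell\le\ell$. Hence the labels beyond $\bar x_{j+1}$ stay above $\bar x_{j+1}-\ell$. The labels $x\le\bar x_{j+1}$ stay below $\bar r_j$, and they satisfy $\varphi_{j+1}(X_n(x))=\varphi_{j+1}(x)+O(\tau)$. Sum (14) over time, using
$$\sum_{m<n}\tbinom mj=\tbinom n{j+1},\qquad \varepsilon+\sum_{m<n}\varrho_{j,m}\le C\varrho_{j+1,n}.$$
This proves (13) for $j+1$. In particular, (14) holds for $j=J$.

*Step 2: thin shells.* Let
$$\mathcal I=R+(J+1)S+[S/6,S/3],\qquad \vartheta=\frac{r-R-(J+1)S}{2\ell},\qquad b_J=\big(\tfrac18e^{-1/8}\big)^{J+1}.$$
The kernel of $\mathcal A^{J+1}$ has Gaussian tails on the scale $\ell=o(S)$, so the cutoff contributes $o(1)$ on $\mathcal I$. By (4), and since $J$ is even, we have on $\mathcal I$
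$$\varphi_{J+1}=-b_J\sin\vartheta+o(1),\qquad 2\ell\varphi_{J+1}'=-b_J\cos\vartheta+o(1).$$
Now fix $\tau$ small and a constant $n_0$ large. For $n_0\le n\le N$ and $t_n=b_J\varepsilon\binom nJ$, (14) gives on $\mathcal I$
$$|u_n+\ell t_n\sin\vartheta|\le\ell t_n/4,\qquad |u_n'+\tfrac12t_n\cos\vartheta|\le t_n/8.\tag{15}$$
Moreover, $t_n\le\tau$ and $\sum_{n_0\le n<N}t_n\ge cN$. During the first $n_0$ steps, particles in $[0,\bar r_J]$ move by only $o(\ell)$.

There are at least $cS/\ell$ intervals $U_i=\{|\vartheta-2\pi i|\le\pi/3\}$ contained in $\mathcal I$. By (15), $T_n$ maps each $U_i$ into itself, with $0<T_n'\le1-t_n/8$. The labels in the middle half of $U_i$ have mass at least $c\ell$ and lie in $U_i$ at time $n_0$. At time $N$ they lie in an interval of length at most $C\ell e^{-cN}$.

Let $E$ be the union of the corresponding spherical shells in the original variables. The density $p$ is bounded uniformly in $d$, so $\rho_N(E)\ge cS$ and $\rho^*(E)\le e^{-cN}$, after decreasing $c$. The data processing inequality gives
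$$\mathrm D_{\rm KL}(\rho_N\|\rho^*)\ge\rho_N(E)\Big(\log\frac{\rho_N(E)}{\rho^*(E)}-1\Big)\ge cSN,$$
where we used $N\ge d^\delta$ and $S\ge1/d$. This proves part 1.

*Step 3: a gap.* Let $V=\{|\vartheta-(2i+1)\pi|\le\pi/3\}$, with $i$ chosen so that its center $r_0$ is nearest to the center of $\mathcal I$. We claim that $\mu_N(V)=o(\ell)$.

Points beyond $\bar r_J$ land above $\bar x_{J+1}$, which lies at least $S/6$ beyond $\mathcal I$. Points below $\bar r_J$ move by at most $C\tau\ell$ in one step. Near $V$, the map $T_n$ is increasing. For $n\ge n_0$, (15) shows that it moves both endpoints of $V$ outward and that $T_n'\ge1+t_n/8$ on $V$.

Consequently, a particle in $V$ at time $N$ was in $V$ at all times from $n_0$ on. At time $n_0$, all such particles lay in one interval of length at most $C\ell e^{-cN}$. Their labels are within $o(\ell)$ of that interval, which proves the claim.

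*Step 4: a fold.* Consider $\Pi_r$ at time $N$, for $|r-S-r_0|\le W$. The point $r-S$ is within $C\ell$ of some $U_i$, which has mass at least $c\ell$. By Lemma 2(ii), $F_N(r)\ge c$ and
$$\Pi_r(V)\le C\mu_N(V)/\ell=o(1).$$
By Lemma 2(ii) and (iii), $\Pi_r([0,r_0])$ is $1-o(1)$ at $r=r_0+S-W$ and $o(1)$ at $r=r_0+S+W$. Choose $r$ at which it equals $\frac12$.

The function $\partial_r\log k(r,\cdot)$ is increasing, and it increases by $(1+o(1))\,4\pi/(3\ell)$ across $V$. Each side of $V$ has $\Pi_r$-probability $\frac12-o(1)$. Therefore, by Lemma 2(iv),
$$(\log F_N)''(r)=\int\partial_r^2\log k\,d\Pi_r+\operatorname{Var}_{\Pi_r}(\partial_r\log k)\ge\ell^{-2}\big(-1+(2\pi/3)^2-o(1)\big).$$
It follows that $T_N'(r)\le\frac32-\frac{2\pi^2}9+o(1)<0$. Since $T_N'>0$ on $\mathcal I$, the smooth map $T_N$ has a critical point $r_*>0$.

The function $X_N$ is locally Lipschitz and vanishes at zero. It is unbounded by Lemma 3. Hence $X_N(x_*)=r_*$ for some $x_*>0$. All later maps are locally Lipschitz, so for every $n>N$ and all $x$ near $x_*$,
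$$|X_n(x)-X_n(x_*)|\le C_n|x-x_*|^2.$$
Let $E_t$ be the shell of half-width $t$ around the radius $\sqrt{v_n}X_n(x_*)$. For small $t$, we have $\rho_n(E_t)\ge c_n\sqrt t$ and $\rho^*(E_t)\le Ct$.

If $d\rho_n/d\rho^*$ belonged to $L^2(\rho^*)$, the Cauchy–Schwarz inequality would give $\rho_n(E_t)=o(\sqrt t)$. Thus $\mathrm D_2(\rho_n\|\rho^*)=\infty$. Part 2 follows because $\mathrm D_q$ is nondecreasing in $q$. ∎

## Appendix C. Postponed Proof in Section 4

**Proof of Corollary 8.** By Pinsker's inequality, in both parts we may assume $\mathrm{TV}(\rho_n,\rho^*)\le1/20$ on $\mathcal C$.

*Step 1: Gaussian initial data.* From $\mathcal N(x_0,I)$, the iterates are $\mathcal N((1-h)^nx_0,v_nI)$, where
$$v_{n+1}=\bar v\Big(1+\frac h{\bar v+2h}\Big)^2,\qquad \bar v=(1-h)^2v_n.$$
This map is increasing in $v_n$. For $v_n\in[1-h/2,1]$, we have $\bar v+2h\ge1-h/2$, and hence $v_{n+1}\le(1-h^2/2)^2v_n$. It follows that $v_n\le\max(1-h/2,e^{-nh^2})\le1$.

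If $nh<\frac12$, take $x_0=e_1$. The half-space $\{x_1>0\}$ then has $\rho_n$-probability above $0.69$, a contradiction. Thus $nh\ge\frac12$, which gives $v_n\le1-h/3$.

If $h>d^{-1/2}$, take $x_0=0$. By the central limit theorem, the ball $\{|x|^2\le d\}$ has $\rho_n$-probability above $0.59$ for large $d$, whereas its $\rho^*$-probability tends to $\frac12$. This is again a contradiction. Therefore
$$\frac1{2n}\le h\le d^{-1/2}.$$

*Step 2: KL divergence.* Take $K$ from Theorem 7 with $\delta=\frac14$ and $\nu=2$. If $n\le d/(2K\log d)$, then (H) holds, and $n\ge\sqrt d/2$. The theorem gives $\rho_0\in\mathcal C$ with $\mathrm D_{\rm KL}(\rho_n\|\rho^*)\ge c\sqrt d$. This proves part 1.

*Step 3: total variation.* Suppose $n\le c'd^{2/3}/\log^{1/3}d$, and put $d'=\lceil2Kn\log d\rceil$. Theorem 7 applies in dimension $d'$ with $N=n$. Use its initial density on each of $m=\lfloor d/d'\rfloor$ blocks, and a standard Gaussian elsewhere. The product belongs to $\mathcal C$, because $m/(d')^2\to0$.

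Consider the event that at least one block lies in the set $E$. Its $\rho^*$-probability is at most $de^{-cn}=o(1)$. Its $\rho_n$-probability is at least $1-\exp(-cmh\sqrt{d'})$, and
$$mh\sqrt{d'}\ge\frac{cd}{n^{3/2}\sqrt{\log d}}\ge c\,(c')^{-3/2}.$$
For small $c'$, this contradicts the assumed accuracy and proves part 2.

*Step 4: ULA.* Its $n$-th iterate has the law $\tilde\rho_n$ of $tx^0+\sqrt{v-t^2}\,Z$, where
$$t=(1-h)^n,\qquad v=t^2+\frac{1-t^2}{1-h/2}=1+O(h).$$
Entropy decay for the Ornstein–Uhlenbeck semigroup [2] gives $\mathrm D_{\rm KL}(\tilde\rho_n\|\mathcal N(0,vI))\le(t^2/v)\,\mathrm D_{\rm KL}(\rho_0\|\gamma)$. The variational formula for relative entropy then yields
$$\mathrm D_{\rm KL}(\tilde\rho_n\|\gamma)\le2\,\mathrm D_{\rm KL}(\tilde\rho_n\|\mathcal N(0,vI))+\mathrm D_2(\mathcal N(0,vI)\|\gamma)\le2e^{-2nh}+Cdh^2.$$
Take $h=c/\sqrt d$ and $n=\lceil4/h\rceil$. ∎
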